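# The Price of Binding Offers in Sequential Resource Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the gain from trade can be secured when two greedily rational agents exchange $n$ resources, the responding agent's utility is unknown, and every accepted offer is executed. We assume smooth concave utilities, one resource that both agents always value, and endowments that cover every mutually beneficial trade. For instances whose conditioning is bounded by some $K\ge n^6$, and budgets of $m\ge\mathrm{poly}(K)$ offers, we determine the optimal worst-case guarantees up to constant factors. For $m\le 2^n$ and any fixed confidence in $(1/2,1)$, the best attainable fraction of the optimal societal benefit is $\Theta(\sqrt{\log m/n})$. For any fixed confidence $p$ with $1/p$ not an integer, the best share of their ideal benefits that both agents can receive is $\Theta((\log m/n)^{1/\lceil 1/p\rceil})$. A constant share therefore needs exponentially many offers, even if the responding agent discloses its utility value and gradient after every trade. In contrast, if the agents may return to an earlier allocation once, polynomially many offers give each of them almost half of its ideal benefit.

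## I. Introduction

Agents with private preferences often reach an agreement through a series of small deals. Murthy, Karabag, and Topcu [1] formalize this process as sequential multi-issue trading. An offering agent proposes trades that do not hurt itself, and a responding agent accepts those that do not hurt it. Their algorithm, ST-CR, uses rejections to certify approximate Pareto optimality. Their experiments, however, measure the *societal benefit* and its division between the agents. Pareto optimality controls neither, since a Pareto-optimal allocation may give nothing to the agent who had the most to gain. We ask what any algorithm in this model can guarantee about these quantities.

More precisely, an agent's *ideal benefit* is the most it can gain without making the other worse off. For concave utilities, some allocation gives both agents half of their ideal benefits, and hence at least half of the optimal societal benefit. The difficulty is that offers are binding. The offering agent learns that it could gain more by actually gaining more, and the gain is never returned.

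We introduce Sequential Trading with Level Jumps (ST-LJ), which raises the offering agent's benefit along a randomly shifted geometric ladder. To reach the next rung without stopping in between, it samples from the set of acceptable trades while executing only trades near the boundary of that set. A failed jump indicates that the ideal benefit is not far away. The random shift makes it likely that some surplus remains, and ST-LJ gives this remainder to the responding agent.

We make three contributions for *regular* instances. These have smooth concave utilities, a resource that both agents always value, and sufficient endowments (Section II).

(i) We prove guarantees for both agents under ST-LJ. With polynomially many offers and any fixed confidence, it ends near the Pareto front and gives each agent an $\Omega(\sqrt{\log n/n})$ share.

(ii) We prove matching lower bounds for all randomized algorithms on polynomially conditioned instances. For $\mathrm{poly}(n)\le m\le2^n$ offers, the optimal share has order $(\log m/n)^{1/2}$ at confidence in $(1/2,1)$, order $(\log m/n)^{1/3}$ at confidence in $(1/3,1/2)$, and so on. We also determine the optimal expected share, and the optimal societal benefit at confidence above $1/2$.

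(iii) We show that irreversibility is the cause. A single retraction reduces the cost of a constant share from exponential to polynomial.

### A. Related Works

**Trading Processes.** Convergence of mutually beneficial exchange to the Pareto set is a classical subject [2], [3], with recent treatments in [4] and, under accept/reject feedback, in [1]. Ehtamo et al. [5] and Cassese and Pin [6] choose each local step in an equitable way. We instead bound the total benefits at the end of trading against their ideal values. Our lower bounds cover any such process that relies on values and gradients at the visited allocations.

**Cooperative Bargaining.** The Nash [7] and Kalai–Smorodinsky [8] solutions give each of two agents at least half of its ideal benefit, a property called midpoint domination [9]. Gupta et al. [10] prove that a mediator who sees only gradient directions cannot always find either solution, because directions do not determine cardinal utilities. The obstacle here is different. It persists under cardinal feedback, and for subexponential budgets it rules out every constant-factor approximation.

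**Comparison-Based Optimization.** Comparisons suffice to estimate gradient directions and to optimize one smooth convex function efficiently [11]–[13]. In those models a query commits the algorithm to nothing. The last stage of ST-LJ is a standard random direct search, analyzed as in [14].

**Online Algorithms and Sampling.** Banerjee et al. [15] show that predictions of ideal utilities greatly improve online fair division when items arrive adversarially. In our problem the instance is fixed and the algorithm chooses what to explore, so the uncertainty has a price in offers. We borrow the randomly shifted geometric sequence from linear search and online bidding [16], [17], and the idea of optimizing by sampling from [18]. The lower bound uses random affine pieces that stay hidden until reached, in the tradition of [19], together with Nesterov's smoothing [20].

### B. Preliminaries and Notation

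Norms are Euclidean unless marked otherwise, and $\log$ has base 2. We assume $n\ge3$ and write $d=n-1$.

A ball contains the double cone over its equator. This gives the following fact.

**Fact 1.** If a measurable set in $\mathbb R^d$ meets every line of a fixed direction in length at most $t$, then it covers at most a fraction $dt/(2\tau)$ of any ball of radius $\tau$.

The *lazy ball walk* of radius $\tau$ in a convex body $C$ stays put with probability $1/2$. Otherwise it proposes a uniform point within distance $\tau$ and moves there if that point is in $C$.

**Fact 2** ([21]; see also [22]). Let $C\subset\mathbb R^d$ have diameter at most $D$ and contain at least a quarter of every radius-$\tau$ ball centered in $C$. Suppose the initial law has density at most $M$ relative to the uniform law on $C$. After $N$ steps, the total variation distance to the uniform law is at most $\sqrt M\exp(-c_0N\tau^2/(dD^2))$, where $c_0>0$ is absolute.

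## II. Sequential Trading Problem with Binding Offers

We use the model of [1]. The offering agent $A$ and the responding agent $B$ start with bundles $S_A,S_B\in\mathbb R^n_{\ge0}$ and have utilities $f^A,f^B$. The state is the cumulative trade $x\in\mathbb R^n$, initially $0$. It is *feasible* if $S_A+x\ge0$ and $S_B-x\ge0$. The agents' benefits are
$$u(x)=f^A(S_A+x)-f^A(S_A),\qquad v(x)=f^B(S_B-x)-f^B(S_B).$$
At state $x$, agent $A$ may offer any feasible $y$ with $u(y)\ge u(x)$. Agent $B$ accepts exactly when $v(y)\ge v(x)$, and the state then becomes $y$. Thus neither benefit ever decreases.

*Shares.* Let $\Lambda=\{x\in\mathbb R^n:u(x)\ge0,\ v(x)\ge0\}$. The ideal benefits and the optimal societal benefit are
$$U=\max_\Lambda u,\qquad V=\max_\Lambda v,\qquad W=\max_\Lambda\,(u+v).$$
The *share* at $x\in\Lambda$ is $\sigma(x)=\min\{u(x)/U,\ v(x)/V\}\in[0,1]$. Since $W\le U+V$,
$$u(x)+v(x)\ge\sigma(x)\,W. \tag{1}$$
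A state is *$\epsilon$-weakly Pareto optimal* if no feasible state raises both benefits by more than $\epsilon$.

*Regular instances.* For $K\ge2$, an instance is *$K$-regular* if the following hold.

- **(R1)** $u$ and $v$ are concave on $\mathbb R^n$. Their gradients are $K$-Lipschitz and have norm at most $K$.
- **(R2)** $\partial_1u\ge1/K$ and $\partial_1v\le-1/K$ everywhere.
- **(R3)** Every point of $\Lambda$ is feasible and has norm at most $K$.
- **(R4)** $U,V\ge1/K$.

Condition (R2) says that both agents always want more of resource 1. Their utilities need not be linear in it. Condition (R3) says that preferences, rather than endowments, limit trade. Note that $U,V\le K^2$.

**Problem definition.** The offering agent knows $S_A$, $S_B$, $u$, and $K$, but not $v$. It may randomize and has a budget of $m$ offers. We seek the largest final share, and the largest fraction of $W$, that it can guarantee with a given probability on every $K$-regular instance.

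## III. Sequential Trading with Level Jumps

**Preliminaries on Levels.** By (R2), for each $q\in\mathbb R^d$ and $a\in\mathbb R$ there is a unique point $[q,a]\in\mathbb R^n$ whose last $d$ coordinates are $q$ and whose *level* $u([q,a])$ equals $a$. The offering agent can compute this point. Define
$$G(q,a)=v([q,a]),\qquad C(a)=\{q:G(q,a)\ge0\}.$$
The sets $C(a)$ are convex and shrink as $a$ grows. By (R3), an infeasible point of nonnegative level has $v<0$. We therefore skip infeasible offers and count them as rejected.

Offering a point deep inside $C(a)$ could give away most of the surplus. Instead, ST-LJ tests membership by approaching the point from two opposite sides in steps of length $\eta$. Each approach stops at its first acceptance, where the responding agent has gained very little.

> **Procedure Test$(q,a)$**
> 1. If $\|q\|>K$, return *no*.
> 2. For each $e\in\{e_1,-e_1\}\subset\mathbb R^d$, make a *sweep*: offer $[q+i\eta e,\,a]$ for $i=\lceil3K/\eta\rceil,\dots,1,0$, stopping at the first acceptance.
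> 3. Return *yes* if both sweeps ended in an acceptance, and *no* otherwise.

> **Procedure Jump$(a')$**, called at a state $[q_0,a]$ with $a<a'$
> 1. Repeat $R$ times: run $N$ steps of the lazy ball walk of radius $\tau$ from $q_0$, using Test$(\cdot,a)$ for membership in $C(a)$; then run Test$(q,a')$ at its endpoint $q$.
> 2. Stop with *success* as soon as an offer of level $a'$ is accepted. If none is, report *failure*.

Lemma 3 sets $\eta,\tau,N,R$. A jump ends at level $a'$ or at level $a$, never in between.

ST-LJ takes a lookahead $\lambda$, a ladder spacing $\delta$, a number of guesses $J$, a failure parameter $\gamma$, and an accuracy $\epsilon$. It has three stages.

**Stage 1: Climbing the Ladder.** Draw $Z$ uniformly from $[0,1)$ and define the rungs
$$a_i=\frac{\lambda}{2K}(1+\delta)^{i+Z},\qquad i=0,1,\dots$$
Jump to $a_0,a_1,\dots$ until a jump fails. Let $\bar a$ be the level reached.

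**Stage 2: Guessing the Remaining Scale.** Set $\theta=(\delta/\lambda)^{1/J}$ and draw $j$ uniformly from $\{0,\dots,J-1\}$. Move to level $\bar a\theta^j$ by jumps of length $\lambda\bar a$, shortening the last one if needed. Stop early if a jump fails. This stage is empty when $J=1$.

**Stage 3: Releasing the Remaining Surplus.** Keep the level $a$ fixed. From the current state $[q,a]$, repeatedly offer $[q\pm te_i,a]$ with a uniformly random coordinate and sign. Lemma 4, with accuracy $\min\{\epsilon,\gamma\delta/(4K)\}$, sets $t$ and the number of offers.

**Remark 1 (Scope).** Many offers of ST-LJ leave the offering agent's utility unchanged, as the model permits. We have not optimized the polynomial factors, which are large. The guarantee of ST-LJ needs regularity, so it does not cover utilities with a bliss point, such as those in the user study of [1]. The lower bounds apply to every class that contains the regular instances.

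### A. Theoretical Guarantees and Their Optimality

We first analyze ST-LJ and then show that no algorithm does better. All proofs are in the Appendix.

A jump that covers a fraction $\lambda$ of the remaining distance to $U$ shrinks the volume of $C(a)$ by a factor of at most $2^{O(\lambda n)}$. That many samples therefore suffice to make the jump. If a jump of relative length $\delta$ fails, the offering agent is thus likely to hold a share of order at least $\lambda/\delta$. Because the ladder is randomly shifted, its last rung is also likely to leave a fraction of order $\delta$ for the responding agent.

**Theorem 1 (Guarantee of ST-LJ).** *Let $\lambda\in[\frac1{2n},\frac14]$, $\delta\in[\lambda,1]$, $\gamma\in(0,\frac13)$, $\epsilon\in(0,1]$, and let $J\ge1$ be an integer. On every $K$-regular instance, ST-LJ makes at most $(nK/(\gamma\epsilon))^{O(1)}\,2^{12\lambda n}$ offers. With probability at least $(1-3\gamma)/J$, its final state is $\epsilon$-weakly Pareto optimal and satisfies*
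$$u\ge\frac12\Big(\frac\lambda\delta\Big)^{1/J}U,\qquad v\ge\frac{\gamma\delta}4\,V.$$

For the lower bound, consider two instances, one with $(U,V)\approx(w,1)$ and one with $(U,V)\approx(1,w)$. We make them identical until one of the benefits reaches about $w$. Suppose that $u$ gets there first. The algorithm must continue in the second instance, while continuing in the first exhausts the surplus.

A long jump would separate the two cases safely, so we place a *gate* at this level. Passing the gate by much more than $(\log m)/n$ requires guessing a hidden set of resources. The algorithm thus learns which case it faces only when a fraction of about $(\log m)/(nw)$ of the surplus remains. Balancing this fraction against $w$ gives the square root. With $k$ gates, the same argument gives the $k$-th root.

**Theorem 2 (Limits of Binding Offers).** *Consider any randomized algorithm that makes at most $m$ offers. It may also be told $v(x)$ and $\nabla v(x)$ at every state $x$ it occupies. Let $\gamma\in(0,1)$ and let $k\ge2$ be an integer. Each statement below about the final state holds on some $n^6$-regular instance in which $u$ is linear and both utilities are strictly increasing in every resource.*

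1. *If $w:=\big(2k\lceil\log(km/\gamma)\rceil/d\big)^{1/k}\le\frac1{40}$, then $\Pr[\sigma\ge40w]\le\frac1k+\gamma$.*
2. *Under the same condition with $k=2$, $\Pr[u+v>42wW]\le\frac12+\gamma$.*
3. *If $\sigma_A,\sigma_B\in(0,1]$ and $\sigma_A\sigma_B\ge6400\lceil\log(2m/\gamma)\rceil/d$, then $\Pr[u\ge\sigma_AU\text{ and }v\ge\sigma_BV]\le\frac12+\gamma$.*
4. *If $k\ge13$ and $k^22^k\lceil\log(k^2m)\rceil\le d$, then $\mathbb E[\sigma]\le45/k$.*

By part 1, any constant share with any constant probability requires $2^{\Omega(n)}$ offers. Part 3 shows that the trade-off between the agents in Theorem 1 with $J=1$ is also optimal: the product of the two guaranteed shares has order $(\log m)/n$. Combining the two theorems gives the main result.

**Theorem 3 (The Price of Binding Offers).** *Fix $p\in(0,1)$ such that $1/p$ is not an integer. There are an absolute constant $c$ and a constant $C_p$ for which the following holds. Let $K\ge n^6$, $m\ge C_p(nK)^c$, and*
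$$\lambda=\min\Big\{\frac14,\ \frac{\log m}{24n}\Big\}.$$
*Over $K$-regular instances, the best worst-case guarantee of an algorithm with $m$ offers is*

1. *a share of $\Theta_p\big(\lambda^{1/\lceil1/p\rceil}\big)$ with probability $p$;*
2. *a fraction $\Theta_p(\sqrt\lambda)$ of the optimal societal benefit with probability $p$, if $p>1/2$;*
3. *an expected share of $\Theta\big(1/\log(1/\lambda)\big)$.*

When the utility frontier is a line segment, no state has a share above $1/2$. The next result shows that one exception to the binding rule is enough to approach this value.

**Proposition 4 (One Retraction).** *Suppose that the offering agent may once restore an earlier state. Let $\xi,\gamma\in(0,\frac12)$. On every $K$-regular instance, $(nK/(\xi\gamma))^{O(1)}$ offers then suffice to reach a share of at least $\frac12-\xi$ with probability at least $1-2\gamma$.*

**Remark 2 (The Confidence Threshold).** The restriction $p>1/2$ for societal benefit is needed. The proof of Proposition 4 shows how to give almost all of $U$ to agent $A$ without any retraction. Stage 3 at level $0$ gives almost all of $V$ to agent $B$. A fair coin between these two outcomes yields nearly $W/2$ or more with probability close to $1/2$.

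## IV. Conclusion

For regular instances, we determined up to constant factors how the attainable shares and societal benefit depend on the number of resources and the offer budget. Binding offers create an exponential barrier. Exact local feedback does not remove it, but one retraction does, which suggests that negotiation protocols should allow some trades to be provisional. The optimal guarantees without (R2) or (R3), at the boundary confidences $p=1/k$, and for more than two agents remain open.

## Appendix

We first analyze the procedures of ST-LJ. We then construct the hard instances, and finally derive Theorem 3 and Proposition 4.

### A. Proofs for Theorem 1

Fix a $K$-regular instance and set $H=4K^7$.

**Lemma 1.** *The function $G$ is jointly concave and decreasing in $a$. For each $a$, both $G(\cdot,a)$ and its gradient are $H$-Lipschitz. For $0\le a\le U$, the set $C(a)$ is a compact convex subset of the ball of radius $K$, and*
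$$\max_qG(q,a)\ge(1-a/U)\,V. \tag{2}$$

*Proof.* Let $h(q,a)$ be the first coordinate of $[q,a]$. It is increasing in $a$. It is convex because its epigraph is $\{(q,a,x_1):u(x_1,q)\ge a\}$. Since $v$ is concave and decreasing in $x_1$, the function $G$ is concave and decreasing in $a$.

Implicit differentiation gives $\nabla_qh=-\nabla_qu/\partial_1u$. Hence $q\mapsto[q,a]$ is $K^2$-Lipschitz, $G(\cdot,a)$ is $K^3$-Lipschitz, and
$$\nabla_qG=\nabla_qv-\frac{\partial_1v}{\partial_1u}\nabla_qu\quad\text{at }[q,a].$$
The ratio is bounded by $K^2$ and is $2K^4$-Lipschitz in $x$. The right side is therefore $4K^5$-Lipschitz in $x$ and $H$-Lipschitz in $q$.

If $a\ge0$ and $q\in C(a)$, then $[q,a]\in\Lambda$, so $\|q\|\le K$. Finally, there are $q_U,q_V$ with $G(q_U,U)\ge0$ and $G(q_V,0)\ge V$. Concavity gives (2). ∎

**Lemma 2.** *Let $a$ be at least the current level. Test$(q,a)$ raises $v$ by at most $2H\eta$. If it returns yes, then $q\in C(a)$. If $v\le\omega$ throughout the call and $G(q,a)\ge\omega$, then it returns yes.*

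*Proof.* The first point $q+i\eta e$ of a sweep has norm at least $2K$, so that offer is rejected. An accepted point is therefore within $\eta$ of a point rejected at the same state. Each sweep thus raises $v$ by at most $H\eta$. If both sweeps end in acceptance, then $q$ lies between two points of the convex set $C(a)$. Under the last hypothesis, a sweep that reaches $q$ is accepted there. ∎

Given $\xi\in(0,\frac12]$, call a jump from $a$ to $a'$ *short* if $a\le(1-\xi)U$ and $a'-a\le\lambda(U-a)$.

**Lemma 3.** *Let $\lambda\in[\frac1{2n},\frac14]$, $\gamma\in(0,1)$, and $I\ge1$. One can choose $\eta,\tau,N,R$ from $n,K,\lambda,\xi,\gamma,I$ so that the following holds. Any adaptively chosen sequence of at most $I$ jumps from the initial state uses at most $(nKI/(\xi\gamma))^{O(1)}2^{12\lambda n}$ offers. With probability at least $1-\gamma$, all its short jumps succeed.*

*Proof.* Set
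$$g=\frac\xi K,\quad r=\frac g{4KH},\quad\tau=\frac r{2d},\quad\mu=\frac g{4Kd},\quad\nu=16^{-\lambda n},\quad R=\Big\lceil\frac2\nu\ln\frac{2I}\gamma\Big\rceil.$$
With $N=(nK/\xi)^{O(1)}$ as chosen in Step 2, set
$$\omega=\min\Big\{\lambda g,\ \frac{\gamma\mu\tau}{2IRNd^2}\Big\},\qquad\eta=\frac\omega{2HIR(N+1)}.$$
There are at most $IR(N+1)$ tests, so Lemma 2 gives $v\le\omega$ at all times. Each test uses $O(K/\eta)$ offers. The total is a polynomial times $R^3$, which is the stated bound.

Condition on the history before a short jump from $a$ to $a'$. It suffices to show that this jump fails with probability at most $\gamma/I$. Let $q^\circ$ maximize $G(\cdot,a)$. By (2) and (R4), $G(q^\circ,a)\ge g$. Since $C(a)$ has diameter at most $2K$, concavity gives
$$\|\nabla_qG(q,a)\|\ge\frac g{4K}\qquad\text{whenever }0\le G(q,a)\le g/2. \tag{3}$$

*Step 1: The target is large.* Let $Y=\{q:G(q,a')\ge\omega\}\subseteq C(a)$. For $q\in C(a)$, consider
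$$(1-2\lambda)(q,a)+\lambda(q^\circ,a)+\lambda(q_U,U).$$
Its level is $a+\lambda(U-a)\ge a'$, and its $G$-value is at least $\lambda g\ge\omega$. Since $G$ is decreasing in the level, $Y$ contains a translate of $(1-2\lambda)C(a)$. Therefore
$$\operatorname{vol}Y/\operatorname{vol}C(a)\ge(1-2\lambda)^d\ge\nu.$$
By Lemma 2, the jump succeeds if some walk ends in $Y$.

*Step 2: The exact walk mixes.* Let $y$ be a boundary point of $C(a)$, and let $b=\nabla_qG(y,a)$. Smoothness gives $G(y+z,a)\ge\langle b,z\rangle-H\|z\|^2/2$. Thus $C(a)$ contains the ball with center $y+b/H$ and radius $\|b\|/H$, which is at least $r$ by (3). Taking convex combinations, every $y\in C(a)$ lies in a closed ball of radius $r$ contained in $C(a)$.

Let $y_0$ be the center of that ball. If $\|y-y_0\|\le r/2$, it contains the whole radius-$\tau$ ball around $y$. Otherwise let $e$ be the unit vector along $y-y_0$. Then it contains every $y+z$ with $\|z\|\le\tau$ and $\langle e,z\rangle\le-\tau^2/r$. By Fact 1, these points form a fraction at least $\frac12-\frac{d\tau}{2r}=\frac14$ of the radius-$\tau$ ball. So Fact 2 applies.

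Consider the walk with exact membership answers. It moves within its first $N/2$ steps except with probability $(7/8)^{N/2}$. Conditional on the time of the first move, its new position has density at most $4(K/\tau)^d$ relative to the uniform law. By Fact 2, a suitable even $N=(nK/\xi)^{O(1)}$ makes the final total variation distance at most $2^{-n-1}\le\nu/2$. Each exact walk then ends in $Y$ with probability at least $\nu/2$. All $R$ independent walks miss $Y$ with probability at most $\gamma/(2I)$.

*Step 3: The tests rarely err.* By Lemma 2, Test$(\cdot,a)$ is correct outside $\mathcal A=\{q:0\le G(q,a)<\omega\}$. By (3), at each point of $\mathcal A$ some partial derivative has magnitude at least $\mu$. On a line parallel to $e_i$, concavity confines the points of $\mathcal A$ with $\partial_iG\ge\mu$ to an interval of length $\omega/\mu$. The same holds for those with $\partial_iG\le-\mu$.

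By Fact 1, each proposal falls in $\mathcal A$ with conditional probability at most $d^2\omega/(\mu\tau)$. Run the actual and exact walks with the same randomness. They differ with probability at most $RNd^2\omega/(\mu\tau)\le\gamma/(2I)$. Adding the bound from Step 2 completes the proof. ∎

**Lemma 4.** *Let $\epsilon'\in(0,1]$ and $t=\epsilon'/(2KdH)$. Start Stage 3 from any state in $\Lambda$, of level $a$, and make $\lceil4dK^2/(\gamma Ht^2)\rceil$ offers. With probability at least $1-\gamma$, the final state has $v\ge\max_qG(q,a)-\epsilon'$. Such a state is $\epsilon'$-weakly Pareto optimal.*

*Proof.* While the gap to the maximum exceeds $\epsilon'$, concavity gives a partial derivative of magnitude at least $\epsilon'/(2Kd)=Ht$. With probability at least $1/(2d)$, the next offer then raises $v$ by at least $Ht^2/2$. The total increase is at most $K^2$. Hence the expected number of offers made while the gap exceeds $\epsilon'$ is at most $4dK^2/(Ht^2)$. The gap never grows, so Markov's inequality gives the first claim.

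The second claim holds because every point of level at least $a$ has $v\le\max_qG(q,a)$. ∎

*Proof of Theorem 1.* No offer of level above $U\le K^2$ is accepted. Since $\delta\ge\lambda\ge1/(2n)$, Stage 1 makes $O(n\log(nK))$ jumps, and Stage 2 makes at most $\lceil\lambda^{-2}\rceil\le4n^2$. Lemma 3 with $\xi=1/2$ and Lemma 4 give the offer count.

Let $j^*$ be the least $j\in\{0,\dots,J-1\}$ with $U\le2\bar a\theta^{j+1}$, or $J-1$ if there is none. Whatever happens in Stage 1, the guess equals $j^*$ with probability $1/J$. Condition on this event. The jumps still form an adaptively chosen sequence, so Lemma 3 applies.

Put $b=\gamma\delta/2$. The probability that some rung lies in $((1-b)U,U]$ is at most
$$\frac{-\ln(1-b)}{\ln(1+\delta)}\le\frac{2b\ln2}{\delta\ln2}=\gamma.$$
Thus, with probability at least $1-3\gamma$, no rung lies there, all short jumps succeed, and the conclusion of Lemma 4 holds. Assume these three events.

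The first jump is short because $a_0\le\lambda/K\le\lambda U$. So $\bar a$ is a rung, and $\bar a\le(1-b)U$. The failed jump was not short, so either $\bar a>U/2$ or $\delta\bar a>\lambda(U-\bar a)\ge\lambda U/2$. In both cases $U\le2\bar a\delta/\lambda=2\bar a\theta^J$. It follows that $a^*=\bar a\theta^{j^*}$ is at least $U/(2\theta)$.

If $j^*=0$, then $a^*=\bar a$. If $j^*\ge1$, minimality gives $a^*<U/2$, so every jump of Stage 2 is short. In both cases Stage 3 runs at level $a^*\le(1-b)U$. By (2), Lemma 4, and (R4), the final state is $\epsilon$-weakly Pareto optimal and satisfies
$$u=a^*\ge\frac U{2\theta},\qquad v\ge bV-\frac{\gamma\delta}{4K}\ge\frac{\gamma\delta}4V.\qquad∎$$

### B. Proofs for Theorem 2

#### 1) Preliminaries

Set $\rho=1/d$. For a finite list $\mathcal L$ of affine functions, define the smoothed minimum
$$\varphi_{\mathcal L}(x)=\min_\pi\Big\{\sum_{\ell\in\mathcal L}\pi_\ell\,\ell(x)+\frac\rho2\|\pi\|^2\Big\},$$
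where $\pi$ ranges over probability vectors. This function is concave and lies between $\min_\ell\ell$ and $\min_\ell\ell+\rho/2$. It can only decrease when the list is enlarged.

The optimal $\pi$ is the Euclidean projection of $(-\ell(x)/\rho)_\ell$ onto the simplex, and $\nabla\varphi_{\mathcal L}=\sum_\ell\pi_\ell\nabla\ell$. The gradient is therefore Lipschitz with constant $\sum_\ell\|\nabla\ell\|^2/\rho$. The optimality conditions give $\pi_\ell=0$ whenever $\ell(x)$ exceeds the minimum of the list by more than $\rho$.

**Lemma 5 (Gates).** *Let $k\ge2$ and $s\ge1$ be integers. For $1\le j\le k$, let $\alpha_j,\beta_j\in(0,1]$ and $w_j\in(0,\frac1{13}]$ satisfy*
$$w_j\min\{\alpha_j,\beta_j\}\ge2ks/d. \tag{4}$$
*Let $u(x)=\sum_ix_i$, and give each agent $n^3$ units of every resource. There are random functions $v_0,\dots,v_k$ with the following properties.*

*(a) For $j\ge1$, the instance $(u,v_j)$ is $n^6$-regular and has strictly increasing utilities. Its ideal benefits satisfy $U\ge\alpha_j$ and $V\ge\beta_j/2$.*

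*(b) Fix a deterministic algorithm as in Theorem 2, and let $x^j$ be its final state on $v_j$. With probability at least $1-km2^{-s}$, its run on $v_0$ visits states $z^1,\dots,z^k$, in some order, such that for all $j\ge1$,*
$$u(z^j)\le2\alpha_j,\qquad v_0(z^j)\le2\beta_j, \tag{5}$$
$$u(x^j)\le u(z^j)+16w_j\alpha_j,\qquad v_j(x^j)\le v_0(z^j)+16w_j\beta_j. \tag{6}$$

*Proof.* Condition (4) gives $d\ge26ks\ge52$, $\alpha_j,\beta_j\ge52\rho$, and $w_j\beta_j\ge4\rho$.

*Step 1: Construction.* In this proof we use the coordinates $a=u(x)$ and $q_i=x_{i+1}/(2d)$ for $1\le i\le d$. Form independent sets $P_1,\dots,P_k$, each by drawing $s$ indices from $\{1,\dots,d\}$ uniformly with replacement. Define the domain list $\mathcal D$, the gates $\mathcal G_j$, and the walls $E_j$:
$$\begin{aligned}
\mathcal D&:\quad q_i-a\quad(1\le i\le d),\qquad 4d-\textstyle\sum_iq_i-a,\\
\mathcal G_j&:\quad\beta_j\,(1+2w_j+w_jq_i-a/\alpha_j)\quad(i\in P_j),\\
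E_j&:\quad\beta_j\,(1+15w_j-a/\alpha_j).
\end{aligned}$$
For a list $\mathcal L\supseteq\mathcal D$, let $v_{\mathcal L}=\varphi_{\mathcal L}-\varphi_{\mathcal D}(0)$. Since $0\le\varphi_{\mathcal D}(0)\le\rho/2$,
$$\big|v_{\mathcal L}-\min_{\ell\in\mathcal L}\ell\big|\le\rho/2. \tag{7}$$
Let $v_0$ come from $\mathcal D$ and all gates. Let $v_j$ come from adding $E_j$ to that list, and let $v_{-j}$ come from deleting $\mathcal G_j$ from it instead. Then $v_j\le v_0$, and $v_{-j}$ is independent of $P_j$.

We use the following *locality rule*. Let $\mathcal L\subseteq\mathcal L'$. Suppose that at $x$ all added functions exceed $v_{\mathcal L}(x)+2\rho$, or all exceed $v_{\mathcal L'}(x)+2\rho$. By (7), they exceed the minimum of $\mathcal L'$ by more than $\rho$ near $x$. They thus have zero weight there, and $v_{\mathcal L}=v_{\mathcal L'}$ near $x$. In particular, all our functions agree with $v_{\mathcal D}$ near $0$ and vanish at $0$.

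*Step 2: Proof of (a).* Each affine function has $a$-slope in $[-d,-1/d]$ and $q_i$-slopes in $[-1,1]$. Its partial derivatives in $x$ therefore lie in $[-n,-1/(2d)]$, and so do those of $v_j$. This gives (R2), the gradient bound, and strict monotonicity of $f^B$. A list has at most $2n$ functions, so $\nabla v_j$ is Lipschitz with constant $2n\cdot n^3/\rho\le n^6$.

If $a\ge0$ and $v_{\mathcal L}(x)\ge0$ for some $\mathcal L\supseteq\mathcal D$, then (7) gives
$$q\in Q:=\Big\{q:\ q_i\ge-\tfrac12\text{ for all }i,\ \ \textstyle\sum_iq_i\le4d+\tfrac12\Big\},\qquad a\le5.$$
Hence $\|x\|\le a+4d\|q\|_1\le5+24d^2\le n^3$, which proves (R3).

Let $q_i^*=2+d/(ks)$ for $i\in P_1\cup\dots\cup P_k$, and $q_i^*=2$ otherwise. Then $\sum_iq_i^*\le3d$. At $q^*$ and any $a\in[0,1]$, every domain function is at least $1$. By (4), every function in $\mathcal G_l$ is at least
$$\beta_l\Big(\frac2{\min\{\alpha_l,\beta_l\}}-\frac1{\alpha_l}\Big)\ge1.$$
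By (7), at $q^*$ we have $v_j\ge\beta_j/2$ when $a=0$, and $v_j\ge0$ when $a=\alpha_j$. This proves the bounds on $U$ and $V$, and hence (R4).

*Step 3: Properties of a gate.* Fix $j$, and let $\Phi(x)=a/\alpha_j+v_0(x)/\beta_j$. For $a\ge0$ we have four properties.

- **(G1)** If $\tilde v\in\{v_0,v_{-j}\}$ satisfies $\tilde v(x)\ge0$ and $a/\alpha_j+\tilde v(x)/\beta_j\le1$, then $v_0=v_{-j}$ near $x$. Indeed, $q\in Q$, so each function in $\mathcal G_j$ exceeds $\tilde v(x)$ by at least $\frac32w_j\beta_j>2\rho$.
- **(G2)** If $q_i\le10$ for some $i\in P_j$, then $\Phi(x)\le1+13w_j$, by (7).
- **(G3)** If $\Phi(x)\le1+13w_j$, then $v_j=v_0$ near $x$. Indeed, $E_j(x)-v_0(x)\ge2w_j\beta_j>2\rho$.
- **(G4)** $a/\alpha_j+v_j(x)/\beta_j\le1+16w_j$, by (7).

*Step 4: The first crossing lands close to the gate.* Let $z^j$ be the first state with $\Phi>1$ in the run on $v_0$, or the final state if there is none.

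Consider a simulated run in which an offer $y$ at state $x$ is accepted exactly when
$$v_{-j}(y)\ge v_{-j}(x)\quad\text{and}\quad u(y)/\alpha_j+v_{-j}(y)/\beta_j\le1.$$
The algorithm is shown values and gradients of $v_{-j}$. We stop it after $m$ offers, or earlier if it has no admissible next offer. This run is independent of $P_j$.

Compare it with the run on $v_0$, by induction on the offers. While the runs agree, $v_0=v_{-j}$ near their common state. If the simulation accepts $y$, then (G1) shows that the real run accepts $y$ and gives the same feedback. If the real run accepts $y$ with $\Phi(y)\le1$, then (G1) shows that the simulation accepts it too. The runs can therefore separate only when the real run accepts a point with $\Phi>1$. So if $\Phi(z^j)>1$, then $z^j$ is one of the offers of the simulated run, and its $q$-coordinates lie in $Q$.

For $q\in Q$, the nonnegative numbers $q_i+\frac12$ sum to at most $5d$. Hence at most half of the $q_i$ exceed $10$. For fixed $q\in Q$, the probability that $q_i>10$ for all $i\in P_j$ is thus at most $2^{-s}$. A union bound over the simulated offers and (G2) show that, except with probability $m2^{-s}$,
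$$\Phi(z^j)\le1+13w_j\le2. \tag{8}$$
Both terms of $\Phi(z^j)$ are nonnegative, so (8) implies (5).

*Step 5: Little surplus remains.* Assume (8). By (G3), $v_j=v_0$ near every state up to and including $z^j$. Until then, an offer accepted under $v_0$ is accepted under $v_j$ with the same feedback. An offer rejected under $v_0$ is also rejected under $v_j\le v_0$. The two runs thus agree through $z^j$.

If $\Phi$ never exceeds $1$, the runs agree entirely and $x^j=z^j$. Otherwise (G4) and $\Phi(z^j)>1$ give
$$\frac{u(x^j)-u(z^j)}{\alpha_j}+\frac{v_j(x^j)-v_0(z^j)}{\beta_j}\le16w_j.$$
Both terms are nonnegative because benefits never decrease. This proves (6). A union bound over $j$ completes the proof. ∎

#### 2) Proof of Theorem 2

Fix the algorithm's random seed and apply Lemma 5. Call the event in (b) *good*. The states $z^j$ belong to one run, so of any two of them, one is at least as large as the other in both $u$ and $v_0$.

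In each part we bound the average performance over $j\in\{1,\dots,k\}$ on the good event. Averaging over the seed and the hidden sets then yields one fixed instance with the claimed bound. In parts 1–3 we take $s=\lceil\log(km/\gamma)\rceil$, so the good event fails with probability at most $\gamma$.

*Part 1.* Take $\alpha_j=w^{k-j}$, $\beta_j=w^{j-1}$, and $w_j=w$. Condition (4) holds because $w^k=2ks/d$. If the share on $v_j$ is at least $40w$, then (a) and (6) give $u(z^j)\ge4w\alpha_j$ and $v_0(z^j)\ge4w\beta_j$. If this happened for two indices $i<j$, then (5) would give
$$u(z^i)\le2\alpha_i\le2w\alpha_j<u(z^j),\qquad v_0(z^j)\le2\beta_j\le2w\beta_i<v_0(z^i).$$
This contradicts the ordering of the states. So at most one of the $k$ instances has share at least $40w$.

*Part 2.* Use the same parameters with $k=2$, so $(\alpha_1,\beta_1)=(w,1)$ and $(\alpha_2,\beta_2)=(1,w)$. Both instances have $W\ge1/2$. By (5), the earlier of $z^1,z^2$ has $u\le2w$ and $v_0\le2w$. By (6), the final societal benefit on the corresponding instance is at most $4w+16w+16w^2\le21w\le42wW$.

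*Part 3.* Let $k=2$, $\alpha=\sigma_A/40$, and $\beta=\sigma_B/40$. Take
$$(\alpha_1,\beta_1,w_1)=(\alpha,1,\beta),\qquad(\alpha_2,\beta_2,w_2)=(1,\beta,\alpha).$$
Condition (4) holds because $\alpha\beta\ge4s/d$. Success on $v_1$ forces $v_0(z^1)\ge4\beta>v_0(z^2)$. Success on $v_2$ forces $u(z^2)\ge4\alpha>u(z^1)$. These cannot both hold.

*Part 4.* Take $\alpha_j=2^{j-k}$, $\beta_j=2^{1-j}$, $w_j=1/k$, and $s=\lceil\log(k^2m)\rceil$. The hypothesis gives (4), and the good event fails with probability at most $1/k$. Let
$$r_j=\min\{u(z^j)/\alpha_j,\ v_0(z^j)/\beta_j\}\le2.$$
Consider $i<j$. If $z^j$ comes no later than $z^i$, then $r_j\le2\alpha_i/\alpha_j$. Otherwise $r_i\le2\beta_j/\beta_i$. In both cases $\min\{r_i,r_j\}\le2^{1-|i-j|}$.

Comparing each index with one that maximizes $r_j$ gives $\sum_jr_j\le6$. By (a) and (6), the share on $v_j$ is at most $2r_j+32/k$. The average share is thus at most $44/k$ on the good event, and its expectation is at most $45/k$. ∎

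### C. Proof of Theorem 3

Let $k=\lceil1/p\rceil$, so that $1/k<p<1/(k-1)$. Choose $\gamma>0$, depending only on $p$, with
$$\frac1k+\gamma<p\le\frac{1-3\gamma}{k-1}.$$
We have $2^{12\lambda n}\le\sqrt m$. For large enough $c$ and $C_p$, we also have $\lambda\ge1/(2n)$, and the polynomial factor in Theorem 1 with $\epsilon=1$ is at most $\sqrt m$. So ST-LJ stays within the budget.

Apply Theorem 1 with $J=k-1$ and $\delta=\lambda^{1/k}$. Then $(\lambda/\delta)^{1/J}=\lambda^{1/k}$, so the share is at least $\gamma\lambda^{1/k}/4$ with probability at least $p$. For $k=2$, inequality (1) gives the same fraction of $W$.

Conversely, let $w$ be as in Theorem 2. If $w\le1/40$, then $w=O_p(\lambda^{1/k})$, and parts 1 and 2 of that theorem give the matching bounds. They apply because every $n^6$-regular instance is $K$-regular. If $w>1/40$, then $\lambda=\Omega_p(1)$ and the trivial bound $1$ suffices.

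For the expected share, apply Theorem 1 with $\delta=1$, $\gamma=1/6$, and $J=\lceil\log(1/\lambda)\rceil$. The share is at least $1/24$ with probability at least $1/(2J)$.

Conversely, once $n/\log m$ exceeds an absolute constant, the integer $\lfloor\frac12\log(n/\log m)\rfloor$ satisfies the hypothesis on $k$ in Theorem 2, part 4. This gives the bound $O(1/\log(1/\lambda))$. Below that constant, the trivial bound suffices. ∎

### D. Proof of Proposition 4

Take $\lambda=1/(2n)$ and $\Delta=\lambda\xi/K$. Jump to $\Delta,2\Delta,\dots$ until a jump fails, which takes at most $K^2/\Delta+1$ jumps. Every jump from a level $a\le(1-\xi)U$ is short, since $\Delta\le\lambda\xi U\le\lambda(U-a)$. By Lemma 3, with probability at least $1-\gamma$ the last level $i\Delta$ lies in $((1-\xi)U,U]$.

Restore a state of level $\lfloor i/2\rfloor\Delta$. This level lies in $[(\frac12-\xi)U,\frac12U]$. Run Stage 3 with accuracy $\xi/K$. By (2), Lemma 4, and (R4), it ends with $v\ge(\frac12-\xi)V$ except with probability $\gamma$. Since $2^{12\lambda n}=64$, the number of offers is polynomial. ∎
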